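# Error Exponents of Nonparametric Classification Rules for Spike Trains with Slipping Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard theory of Poisson spike train classification assumes that every trial follows its class intensity on an exact clock. We determine what remains of the exponential decay of the risk when the clock slips. Each class intensity is a sequence of independent, identically distributed epochs of contrast $\varepsilon$. Every trial skips each epoch with probability $q\le 1/2$, and the risk is averaged over the intensities and the training data. With $L$ training trials per class, each having its own unobserved slips, the optimal error exponent is of order $\Lambda^2/(\Lambda+q)$, where $\Lambda=\varepsilon^2\min(1,L\varepsilon^2)$. This holds uniformly in $L$, $\varepsilon$ and $q$, and the order is attained by a histogram rule that aligns all training trials jointly. Every plug-in rule that is linear in the test train has exponent zero once $q>0$. When $\Lambda/q\to0$, we also find the exact leading constant for the Bayes risk, for slip-free training trials, and for one slipping trial per class.

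## I. Introduction

Spike trains carry information in the times of their events, and a classifier can use these times only in relation to a clock. Bayes and plug-in rules for Poisson spike trains were studied in [1], [2]. Pawlak, Pabian and Rzepka [1] examined two limits: the exponential decay of the Bayes risk with the recording time $T$, and the consistency of a kernel rule as the number $L$ of training trials grows with $T$ fixed. Both analyses take all trials to be synchronized. This matters most in long recordings, where small timing errors accumulate.

Warped point processes have been registered on a fixed interval [3], [4]. Accumulating timing errors are studied mainly for the deletion channel. There, random strings can be reconstructed from multiple traces [5], [6], and information rates of random inputs are bounded in [7], [8]. The analogy between hidden alignments and directed polymers comes from physics [9], [10]. To our knowledge, these works do not determine the error exponent of classification from noisy, unsynchronized training trials.

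This paper determines the order of that exponent for the random-epoch model of Section II. The main result, Theorem 4, is

$$
\text{optimal exponent of the average risk}\;\asymp\;\frac{\Lambda_L^2}{\Lambda_L+q},
\qquad \Lambda_L=\varepsilon^2\min(1,L\varepsilon^2). \tag{1}
$$

At $q=0$ the order is $\Lambda_L$. Slips therefore cost only a constant factor while $q\le\Lambda_L$. Beyond that point the exponent is squared and divided by $q$.

Section III gives exact constants for this square law when the intensities are known, when only the test trial slips, and when $L=1$. Section IV shows that linear plug-in rules lose exponential decay, and constructs a rule attaining (1). The longer proofs are in the appendices.

Several tools are borrowed. Correlating block sums to align traces is used in [5], [8]. The chaos expansion method is from [11], [12], and fractional-moment coarse graining is used in [13]. The long-time and weak-disorder limits of the polymer free energy were exchanged in [14]. Those polymer results concern independent environments, whereas ours is generated by one-dimensional sequences and is strongly dependent. The numerical constants rest on the moment formula of Das and Tsai [16].

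The letters $c,C$ denote positive constants that may depend on the base rate, the law of the epoch shape and the priors, but not on $L,\varepsilon,q,T$. We write $a\asymp b$ if $cb\le a\le Cb$.

## II. Bayes Classification Rule

The classes $\omega_1,\omega_2$ have fixed positive priors $\pi_1,\pi_2$. Time is divided into unit epochs, and $T$ is an integer. Fix $r>0$ and a random measurable function $\xi:[0,1)\to[-\frac12,\frac12]$ such that $\mathbb E\xi(u)=0$ for all $u$ and $\operatorname{Var}\int_0^1\xi>0$.

**A1.** For a contrast $0<\varepsilon\le1$ and independent copies $\xi_{i,a}$ of $\xi$, the class intensities are
$$
\lambda_i(a-1+u)=r\,(1+\varepsilon\xi_{i,a}(u)),\qquad a\ge1,\quad 0\le u<1 .
$$

**A2.** Each trial independently keeps each epoch with probability $p=1-q$, where $0\le q\le\frac12$. The kept indices $A_1<A_2<\cdots$ form its unobserved *clock*. Given the clock and the intensities, a trial from $\omega_i$ is a Poisson process with intensity $\lambda_i(A_k-1+u)$ at time $k-1+u$.

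The intensities lie in $[r/2,3r/2]$, and they are smooth if $\xi$ is a smooth bump. For $q=0$ the trials follow the model of [1].

Let $\mathbf R_{L,T}$ be the smallest error probability of a rule that observes, on $[0,T]$, a test trial and $L$ training trials per class. The probability includes the randomness of the intensities. A rule may use $r,\varepsilon,q$ and the law of $\xi$, but it does not see $\lambda_1,\lambda_2$.

Define $\mathbf R^\circ_{L,T}$ in the same way for *locked* training trials, which have no slips and are observed on $[0,\infty)$. The test trial still slips. A rule can simulate slips, so $\mathbf R^\circ_{L,T}\le\mathbf R_{L,T}$. The value $L=\infty$ means that the intensities are known. Both risks then equal the average Bayes risk $\mathbf R_T^*$.

A statement about the exponent $\mathcal E_L$ is understood to hold for both the lower and the upper limit of $-T^{-1}\log\mathbf R_{L,T}$ as $T\to\infty$. The same convention defines $\mathcal E_L^\circ$. We write $\mathcal D_L$ for the exponent at $q=0$.

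Let $V$ be the spike pattern of one epoch with random shape $\xi$. Let $U$ consist of $L$ further patterns generated independently from the same shape, with $U=\xi$ if $L=\infty$. Put
$$
1+\varphi=\frac{dP_{U,V}}{d(P_U\otimes P_V)},\qquad \chi_L=\mathbb E_0\varphi^2 ,
$$
where $\mathbb E_0$ makes all $U$ and $V$ variables independent. The function $\varphi$ integrates to zero in each argument.

**Lemma 1.** Under A1 the following hold for $1\le L\le\infty$.

(a) $\chi_L\asymp\Lambda_L$, and $\mathbb E_0\varphi^m\le C\varepsilon^m$ for $m=2,4,6$.

(b) $\mathcal D_L\le\chi_L$, and $\mathcal D_L\sim\chi_L/4$ as $\varepsilon\to0$, uniformly in $L$.

(c) With $\Sigma(u,u')=\mathbb E\xi(u)\xi(u')$, as $\varepsilon\to0$,
$$
\chi_\infty\sim r\varepsilon^2\int\Sigma(u,u)\,du,\qquad
\chi_1\sim r^2\varepsilon^4\iint\Sigma(u,u')^2\,du\,du' .
$$

The proof is in Appendix A.

In two cases the optimal rule is a sum over the paths of one random walk. Its steps are $W_k-W_{k-1}=m_k+G_k$, where $m_k$ is Bernoulli$(\rho)$, $G_k$ is geometric on $\{0,1,\dots\}$, and all these variables are independent. Let $\mu$ and $v$ be the mean and variance of a step, and let $V_k$ be the $k$th test epoch.

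*Case I: locked training, or known intensities.* Let $U^i_j$ be the class-$i$ training information in epoch $j$, and let $W_k=A_k$. Then $\rho=1$, $\mathbb EG_k=q/p$, $\mu=1/p$ and $v=q/p^2$.

*Case II: one slipping trial per class, observed on $[0,\infty)$.* Let $U^i_j$ be its $j$th epoch. For the test clock $A$, let $W_k$ count the indices up to $A_k$ kept by the training trial of the true class. Let $m_k$ indicate that $A_k$ itself is kept. A thinned geometric variable is geometric, so $\rho=p$, $\mathbb EG_k=q$, $\mu=1$ and $v=2q$.

In both cases, the density of the data under $\omega_i$ with respect to the independent law is
$$
Z^i=\mathbb E_W\prod_{k=1}^T\bigl(1+m_k\varphi(U^i_{W_k},V_k)\bigr),\qquad W_0=0. \tag{2}
$$
The optimal rule selects the larger of $\pi_1Z^1$ and $\pi_2Z^2$.

## III. The Bayes Rule and Risk: Asymptotic Behavior

### A. The Bayes Decision Function

Consider any sequence of parameters $(L,\varepsilon,q)$ with $q>0$ and $\Lambda_L/q\to0$. In particular, $\varepsilon\to0$. Write $\chi=\chi_L$ and set
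$$
n=\Bigl\lceil\frac{v}{\rho^4\chi^2}\Bigr\rceil,\qquad s=\lceil\sqrt{vn}\rceil,\qquad \bar n=\lfloor\mu n\rfloor . \tag{3}
$$
Then $s\asymp q/\chi\to\infty$, $s/n\asymp\chi\to0$, and $\rho^2\chi n/s\to1$.

Extend the sequences $U^i$ to all integer indices and fix an integer $\tau\ge1$. Let $Z^i(a,b)$ be the expectation in (2) over $\tau n$ steps started at $a$, with the additional factor $\mathbf 1(W_{\tau n}=b)$. Put
$$
Z_n^i(x,y)=s\,Z^i(\lfloor sx\rfloor,\ \tau\bar n+\lfloor sy\rfloor).
$$
Let $\mathcal Z(t,x;t',y)$ be the fundamental solution of the stochastic heat equation $\partial_t\mathcal Z=\frac12\partial_x^2\mathcal Z+\mathcal Z\dot{\mathcal W}$, driven by space-time white noise.

**Lemma 2.** In Cases I and II, under the independent law, the second moments of $Z_n^i(x,y)$ are bounded uniformly in $x,y$ and along the sequence. The finite-dimensional distributions of $(Z_n^1,Z_n^2)$ converge to those of two independent copies of $\mathcal Z(0,\cdot\,;\tau,\cdot)$.

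### B. The Bayes Risk

Lemma 2 concerns times of order $n$. The next theorem lets $T\to\infty$ first.

**Theorem 1.** Assume A1 and A2. Along any parameter sequence with $q>0$ and $\Lambda_L/q\to0$, the following hold.

(a) For locked training with $1\le L\le\infty$, and in particular for the average Bayes risk,
$$
\mathcal E_L^\circ\sim\frac{p^2\chi_L^2}{32q}\sim\frac{p^2}{2q}\,\mathcal D_L^2 .
$$

(b) For one slipping training trial per class,
$$
\mathcal E_1\sim\frac{p^4\chi_1^2}{64q}\sim\frac{p^4}{4q}\,\mathcal D_1^2 .
$$

Lemma 2 and Theorem 1 are proved in Appendix B.

**Remark 1.** The clock variance per epoch is $q/p^2$. Part (a) says that the exponent is asymptotically the square of the slip-free exponent divided by twice this variance. For fixed $q>0$, the Bayes exponent falls from order $\varepsilon^2$ to $\varepsilon^4$, and the one-trial exponent from $\varepsilon^4$ to $\varepsilon^8$. Lemma 1(c) gives the constants explicitly.

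**Example 1.** Separation of the two intensities cannot replace A1. Example 3 of [1] uses two different phases $\phi_1,\phi_2$ in
$$
\lambda(t;\phi)=1.6+\cos\Bigl(\frac{\pi t}{4\sqrt3}+\phi\Bigr)+0.5\cos\Bigl(\frac{\pi t}{3\sqrt2}+\frac\pi4+\phi\Bigr).
$$
By Kronecker's theorem, for each $\eta>0$ some integer $j\ge0$ satisfies $\sup_t|\lambda(t+j;\phi_1)-\lambda(t;\phi_2)|\le\eta$. A class-1 trial skips its first $j$ epochs with probability $q^j$. Given this event, couple its remaining clock with the class-2 clock. The Hellinger affinity of the two laws is then at least $e^{-C\eta^2T}$. Hence the Bayes risk is at least $cq^je^{-2C\eta^2T}$, and its exponent is zero for every $q>0$.

## IV. Nonparametric Classification Rules

### A. Plug-in Classifiers

Call a rule *linear* if it assigns the test process $N$ to $\omega_1$ exactly when $\int_0^Tg\,dN\ge\gamma$. The real-valued function $g$ and the threshold $\gamma$ may depend measurably on the training data, and even on the true intensities. This covers the plug-in rules of [1] with positive intensity estimates and any bandwidth.

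**Theorem 2.** Under A1 and A2 with $q>0$, every linear rule has average risk at least
$$
cT^{-3}\exp\bigl(-C\varepsilon^2\sqrt{T/q}\bigr).
$$

The proof is in Appendix C. Better intensity estimates therefore cannot restore exponential decay within this class of rules.

### B. Aligned Histogram Classifiers

Let $\vartheta$ be the probability that an epoch contains no spike, and put
$$
\kappa=\operatorname{Var}\exp\Bigl(-r-r\varepsilon\int\xi\Bigr)\asymp\varepsilon^2 .
$$
The rule uses $\ell=\min(L,\lfloor1/\kappa\rfloor)$ trials per class, which are simulated if $L=\infty$. Thus $\ell\kappa\le1$ and $\ell\kappa^2\asymp\Lambda_L$. For a large constant $K$, set
$$
w=\Bigl\lceil\frac{K}{\ell\kappa^2}\Bigr\rceil,\qquad h=\max(1,\lceil qw\rceil),\qquad J=\Bigl\lfloor\frac{T}{hw}\Bigr\rfloor,\qquad B=Jw. \tag{4}
$$
The bandwidth is $h$. The first $Bh$ epochs of each trial form $B$ bins, and the trial is summarized by
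$$
S(b)=h^{-1/2}\sum_{k:\lceil k/h\rceil=b}Y_k,\qquad Y_k=\mathbf 1(\text{epoch }k\text{ has no spike})-\vartheta .
$$

A *warp* is specified by integers $y_1,\dots,y_J$ with $\sum_j|y_j-y_{j-1}|\le C_0J$. Here $y_0=0$, and $C_0$ is an absolute constant fixed in Appendix D. The warp is the map $\alpha(b)=b+y_{\lceil b/w\rceil}$, restricted to those $b\le B$ at which this expression lies in $[1,B]$ and exceeds all its earlier values. It is injective. Let $\mathcal A$ be the set of warps. For any partial map $\alpha$, put $S^\alpha(b)=S(\alpha(b))$ on its domain and $S^\alpha(b)=0$ elsewhere.

*Training.* For the histograms $S_1,\dots,S_\ell$ of one class and $\boldsymbol\alpha\in\mathcal A^\ell$, define
$$
\Pi(\boldsymbol\alpha)=\ell^{-1/2}\sum_{l}S_l^{\alpha_l},\qquad
F(\boldsymbol\alpha)=\|\Pi(\boldsymbol\alpha)\|^2-\frac{\vartheta(1-\vartheta)}{\ell}\sum_l|\operatorname{dom}\alpha_l| .
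$$
Let $\widehat{\boldsymbol\alpha}$ maximize $F$.

*Decision.* For the test histogram $S_0$, compute for each class $i$
$$
\Gamma_i=\max_{l\le\ell,\ \beta\in\mathcal A}\bigl\langle\Pi(\widehat{\boldsymbol\alpha}),\,S_0^{\beta\circ\widehat\alpha_l}\bigr\rangle ,
$$
and select the class with the larger score.

**Theorem 3.** Assume A1 and A2. There is a constant $K$ such that, for all $L,\varepsilon,q,T$, this rule has average risk at most
$$
C\ell^2\exp\Bigl(-c\,\frac{\Lambda_L^2}{\Lambda_L+q}\,T\Bigr).
$$

The proof is in Appendix D. Together with Theorem 1, it gives the main result.

**Theorem 4.** Under A1 and A2, uniformly over $1\le L\le\infty$, $0<\varepsilon\le1$ and $0\le q\le\frac12$,
$$
\mathcal E_L\asymp\mathcal E_L^\circ\asymp\frac{\Lambda_L^2}{\Lambda_L+q}.
$$

*Proof.* Since $\mathbf R^\circ_{L,T}\le\mathbf R_{L,T}$, Theorem 3 gives both lower bounds. It remains to bound $\mathcal E_L^\circ$ from above. Revealing the test clock gives $\mathcal E_L^\circ\le\mathcal D_L\le C\Lambda_L$. Theorem 1(a) holds along every parameter sequence, so there is $\delta>0$ such that $\mathcal E_L^\circ\le C\Lambda_L^2/q$ whenever $\Lambda_L\le\delta q$. The two bounds prove the claim. ∎

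**Remark 2.** For $L\le\min(\varepsilon^{-2},q\varepsilon^{-4})$ the exponent has order $L^2\varepsilon^8/q$. It grows quadratically with the size of the training set, whereas the slip-free exponent grows linearly. Also, for every $q\le\frac12$, order $\varepsilon^{-2}$ trials are necessary and sufficient to reach the order of the Bayes exponent. Synchronizing the training trials gains at most a constant factor.

## V. Concluding Remarks

In the random-epoch model, exponential decay of the risk survives clock slips, even with a single training trial per class. It cannot be obtained by a linear rule, and its order is given by (1).

By Markov's inequality and the Borel–Cantelli lemma, the achievable exponents also hold for the conditional risk, for almost every pair of intensities and training set. The converse bounds are proved only for the average risk. The training step is an exhaustive search, and no computational efficiency is claimed. Exact constants for finitely many, but at least two, slipping trials remain open.

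## Appendix A

*Proof of Lemma 1.* (a) A pattern with $N$ spikes $t_j$ has density $f_\xi=e^{-r\varepsilon\int\xi}\prod_j(1+\varepsilon\xi(t_j))$ with respect to the Poisson law of rate $r$. We have $|\log f_\xi|\le\varepsilon(N+r)$. Hence $\varphi_\infty=f_\xi/\mathbb E_\xi f_\xi-1$ satisfies $|\varphi_\infty|\le C\varepsilon e^{CN}$. The moment bounds follow for $L=\infty$. They follow for finite $L$ by Jensen's inequality, because $\varphi(U,\cdot)=\mathbb E[\varphi_\infty(\xi,\cdot)\mid U]$.

Let $R(\xi,U)$ be the conditional density of $U$ given $\xi$, relative to $P_U$. Then
$$
\varphi(U,V)=\mathbb E_\xi\bigl[(R(\xi,U)-1)\varphi_\infty(\xi,V)\bigr]. \tag{5}
$$
Let $\lambda,\lambda'$ be independent epoch intensities. Convexity of $1/x$ gives, under the product law,
$$
\mathbb ER^2\le\mathbb E\exp\Bigl(L\int(\lambda-\lambda')^2/\lambda'\Bigr)\le e^{2rL\varepsilon^2}.
$$
Cauchy–Schwarz in (5), together with $\chi_L\le C\varepsilon^2$, gives $\chi_L\le C\Lambda_L$.

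For the reverse inequality, take the centered silence indicator of $V$ and the sum of those of the $L$ patterns in $U$. Their covariance is $L\kappa$, and their variances are at most $1$ and $L+L^2\kappa$. Cauchy–Schwarz gives $\chi_L\ge L\kappa^2/(1+L\kappa)$. The case $L=\infty$ follows from $\chi_\infty\ge\chi_L$.

(b) Chernoff's theorem [18] states that the Bayes exponent for independent observations with density $f_1$ or $f_2$ is $-\min_{0\le t\le1}\log\int f_1^tf_2^{1-t}$. If a symmetry exchanges the two laws, convexity places the minimum at $t=\frac12$. Thus
$$
e^{-\mathcal D_L}=\mathbb E_V\bigl(\mathbb E_U\sqrt{1+\varphi}\bigr)^2 .
$$
By the Jensen and Hölder inequalities, this is at least $(1+\chi_L)^{-1}$. Taylor expansion shows that it equals $1-\chi_L/4+O(\mathbb E_0|\varphi|^3+\mathbb E_0\varphi^4)$. The remainder is $o(\chi_L)$. Indeed, $|x|^3+x^4\le\eta x^2+C_\eta x^6$ for every $\eta>0$, while $\chi_L\ge c\varepsilon^4$.

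(c) Let $d\widetilde N=dN-r\,du$. Then $\varphi_\infty=\varepsilon\int\xi\,d\widetilde N+O(\varepsilon^2e^{CN})$, and $P_V$ has density $1+O(\varepsilon e^{CN})$. For $L=1$, formula (5) has $R-1=\varphi_\infty$. Its leading term is therefore $\varepsilon^2\iint\Sigma\,d\widetilde N_U\,d\widetilde N_V$. The Poisson isometry gives both claims. ∎

**Random walk estimates.** Let $\Delta$ be a step in Case I or II. Its explicit law gives $\mathbb E|\Delta-\mu|^3\le Cq$ and
$$
\mathbb Ee^{\theta(\Delta-\mu)}\le e^{Cq\theta^2}\quad(|\theta|\le\tfrac12),\qquad
|\mathbb Ee^{\mathrm i\theta\Delta}|\le e^{-cq\theta^2}\quad(|\theta|\le\pi). \tag{6}
$$
Let $\mathcal G_t$ be the $N(0,t)$ density. Fourier inversion yields
$$
\mathbf P(W_k=j)\le\frac{C}{\sqrt{1+qk}},\qquad
\sup_j\Bigl|s\mathbf P(W_k=j)-\mathcal G_t\Bigl(\frac{j-\mu k}{s}\Bigr)\Bigr|\to0. \tag{7}
$$
The limit holds under (3) whenever $k/n\to t>0$. Far enough along the sequence we also have
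$$
s\,\mathbf P(W_{\tau n}=j)\le C_\tau e^{-|j-\mu\tau n|/s}. \tag{8}
$$
To see this, split the walk into halves. One half makes at least half of the deviation. Apply (6) with $\theta=\pm2/s$ to that half and (7) to the other.

**Facts about the stochastic heat equation.** By [15, Section 3.2 and Theorem 3.1] and scaling, $\mathcal Z$ has the following properties.

- It is continuous, strictly positive and stationary.
- It is independent over disjoint time intervals and satisfies the Chapman–Kolmogorov equation.
- The law of $\mathcal Z(0,x;\tau,y)/\mathcal G_\tau(y-x)$ does not depend on $x,y$.
- Its Wiener chaos kernel of order $d$ is $\psi_d=\prod_{\nu=1}^{d+1}\mathcal G_{t_\nu-t_{\nu-1}}(x_\nu-x_{\nu-1})$, on ordered times, with endpoints $(0,x)$ and $(\tau,y)$.

Theorem 1.2(a) of [16] gives $\tau^{-1}\log\mathbb E\mathcal Z(0,0;\tau,0)^\theta\to(\theta^3-\theta)/24$ for every $\theta>0$. In particular,
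$$
\mathsf m(\tau):=\mathbb E\sqrt{\mathcal Z(0,0;\tau,0)}=e^{-\tau/64+o(\tau)}. \tag{9}
$$

## Appendix B

*Proof of Lemma 2.* Associate the site $(k,j)$ with a cell of area $1/(ns)$ located at $(k/n,(j-\mu k)/s)$. Put $\eta^i_{kj}=(\chi ns)^{-1/2}\varphi(U_j^i,V_k)$.

*Step 1: white noise.* Let $f_1,f_2$ be finite linear combinations of indicators of bounded rectangles, evaluated at the locations of the sites. Set $\Xi_k=\sum_{i,j}f_i(k,j)\eta^i_{kj}$. Given $V_k$, this is a sum of $O(s)$ independent centered terms. Hence
$$
\sum_k\mathbb E_0\Xi_k^4=O\Bigl(\frac{\mathbb E_0\varphi^4}{\chi^2n}\Bigr)=O(\chi/q)\to0,
$$
where we used $\mathbb E_0\varphi^4\le C\varepsilon^4\le C\chi$.

Given the $U$ variables, the $\Xi_k$ are independent and centered. Their total conditional variance is $(\chi ns)^{-1}$ times a weighted sum of terms $\mathcal K(U_j^i,U_{j'}^{i'})$, where $\mathcal K(u,u')=\mathbb E_V\varphi(u,V)\varphi(u',V)$. The weights are $O(s)$. There are $O(n)$ independent diagonal terms, each with second moment at most $\mathbb E_0\varphi^4$. There are $O(ns)$ off-diagonal terms. These are centered, are uncorrelated for distinct unordered pairs, and have second moments at most $\chi^2$.

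The conditional variance thus has mean tending to $\|f_1\|^2+\|f_2\|^2$ and variance $O(\chi/q+s/n)$. By Lyapunov's theorem, the sums of $\eta^1,\eta^2$ over rectangles converge jointly to two independent white noises.

*Step 2: orthogonal expansion.* A *chain* is a set of sites strictly increasing in both coordinates. Only chains appear when the product in (2) is expanded, since $m_k=1$ forces $W_k>W_{k-1}$. Therefore
$$
Z_n^i(x,y)=\sum_{d\ge0}\Bigl(\frac{\rho^2\chi n}{s}\Bigr)^{d/2}\sum_{|\sigma|=d}\psi_{n,d}(\sigma)\prod_{(k,j)\in\sigma}\eta^i_{kj}. \tag{10}
$$
Here $\psi_{n,d}(\sigma)$ is $s(s/\rho)^d$ times the probability that the walk has the prescribed endpoint and satisfies $m_k=1$, $W_k=j$ for all $(k,j)\in\sigma$.

Two distinct chains differ in their sets of first coordinates or in their sets of second coordinates. Some variable then occurs only once in the product of the corresponding monomials, so these are orthogonal. Consequently, the inner sum in (10) has second moment $\|\psi_{n,d}\|_2^2$, with $\psi_{n,d}$ regarded as a function constant on cells.

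*Step 3: kernels.* Fix $0=t_0<t_1<\dots<t_{d+1}=\tau$. By (7), the supremum of $\psi_{n,d}$ over the space variables is at most $C^{d+1}\prod_\nu(t_\nu-t_{\nu-1})^{-1/2}$, and its spatial integral is at most $C^{d+1}$. Again by (7), it converges pointwise to $\psi_d$, and its spatial integral converges to that of $\psi_d$.

Scheffé's lemma and the supremum bound give spatial $L^2$ convergence. Dominated convergence in the times then gives
$$
\|\psi_{n,d}-\psi_d\|_2\to0,\qquad \|\psi_{n,d}\|_2^2\le\frac{C_\tau^{d+1}}{\Gamma((d+1)/2)},
$$
where the bound is a Dirichlet integral. This proves the moment assertion and permits truncation of (10) at a fixed order.

Approximate each remaining $\psi_d$ in $L^2$ by a combination of indicators of products of rectangles with separated, ordered time intervals. Since $s/n\to0$, all site tuples in such a product are eventually chains. The corresponding sum is a product of rectangle sums, so it converges by Step 1. Step 2 controls the approximation error. The argument applies jointly to both classes and to finitely many endpoints. ∎

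*Proof of Theorem 1.* Let $\mathcal R_T=\mathbb E_0\min(\pi_1Z^1,\pi_2Z^2)$. We show that both limiting exponents of $\mathcal R_T$ are $(1+o(1))/(32n)$.

*Lower bound on the risk.* Reveal $W$ at all multiples of $\tau n$, and extend the observation to the next such multiple. The data split into independent, identically distributed blocks. Each block consists of an increment of $W$, the test epochs, and the corresponding stretches of $U^1$ and $U^2$. The remaining data carry no class information.

Exchanging $U^1$ and $U^2$ exchanges the two block laws. By Chernoff's theorem, the upper exponent is at most $-(\tau n)^{-1}\log a_n$, where
$$
a_n=\int\mathbb E_0\sqrt{Z_n^1(0,y)Z_n^2(0,y)}\,dy .
$$
Lemma 2 and Fatou's lemma give
$$
\liminf a_n\ge\int\frac{\mathcal G_\tau(y)}{\mathcal G_\tau(0)}\,\mathsf m(\tau)^2\,dy=\sqrt{2\pi\tau}\,\mathsf m(\tau)^2 .
$$
Let $\tau\to\infty$ and use (9). The upper exponent is at most $(1+o(1))/(32n)$.

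*Upper bound on the risk.* Divide time into $D=\lfloor T/((\tau+1)n)\rfloor$ periods, each a gap of $n$ steps followed by a block of $\tau n$ steps. Discard the test data outside the blocks. The densities become
$$
\widetilde Z^i=\sum_{0=b_0\le a_1\le b_1\le\cdots\le b_D}\ \prod_{e=1}^D\mathbf P(W_n=a_e-b_{e-1})\,Z_e^i(a_e,b_e),
$$
where $Z^i_e$ uses the test epochs of block $e$. We have $\mathcal R_T\le\mathbb E_0(\widetilde Z^1\widetilde Z^2)^{1/2}$.

At time $kn$, partition the positions into intervals $k\bar n+[zs,(z+1)s)$, $z\in\mathbb Z$. By (8), a gap that changes the interval index by $z$ has transition probability at most $Ce^{-|z|}/s$. Call the gap *exceptional* if its initial and final intervals intersect. This requires $|z|\ge\bar n/s-1\ge cs-1$, and it occurs for at most two values of $z$.

A *skeleton* records the intervals of all $a_e,b_e$, and also the exact value of $b_{e-1}$ for every exceptional gap. For a fixed skeleton, the admissible pairs $(a_e,b_e)$ form a product set over $e$. Every admissible $b_{e-1}$ is at most every admissible $a_e$. The contribution of the skeleton is therefore at most $\prod_eCe^{-|z_e|}\widetilde H_e^i$, where $z_e$ is the index change in gap $e$ and $\widetilde H_e^i$ is $s^{-1}$ times the sum of $Z_e^i$ over the admissible pairs.

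Different blocks now use disjoint sets of $U^i$ variables and of $V$ variables. For any two skeletons, one per class, the pairs $(\widetilde H_e^1,\widetilde H_e^2)$ are thus independent over $e$. Define
$$
H_n^i(z)=\int_0^1\!\!\int_z^{z+1}Z_n^i(x,y)\,dy\,dx,\qquad
Q_n=\sum_{z,z'}\mathbb E_0\sqrt{H_n^1(z)H_n^2(z')} .
$$
Apply $\sqrt{\sum x}\le\sum\sqrt x$ to the sums over skeletons and factor the expectations. Then enlarge the admissible sets to full intervals and use stationarity. Each gap contributes at most $C(\sum_ze^{-|z|/2}+se^{-cs})\le C$ per class. Hence
$$
\mathcal R_T\le(CQ_n)^D, \tag{11}
$$
with $C$ independent of $\tau$.

The pair $(H_n^1(z),H_n^2(z'))$ converges in law to independent copies of the corresponding integrals of $\mathcal Z$. Indeed, by Lemma 2, replacing an integral by an average over $m$ independent uniform points causes an $L^2$ error $O(m^{-1/2})$, uniformly in $n$. The same moment bound gives uniform integrability. Moreover, (8) gives $\mathbb E_0H_n^i(z)\le C_\tau e^{-|z|}$. By Cauchy–Schwarz and dominated convergence,
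$$
Q_n\to\Bigl(\sum_z\mathbb E\sqrt{H(z)}\Bigr)^2,\qquad
H(z)=\int_0^1\!\!\int_z^{z+1}\mathcal Z(0,x;\tau,y)\,dy\,dx .
$$
The Chapman–Kolmogorov equation yields
$$
\mathcal Z(-1,0;\tau+1,z)\ge\min_{x\in[0,1]}\mathcal Z(-1,0;0,x)\cdot H(z)\cdot\min_{y\in[z,z+1]}\mathcal Z(\tau,y;\tau+1,z).
$$
The three factors are independent. The minima are positive, and their laws do not depend on $\tau$ or $z$. It follows that
$$
\mathbb E\sqrt{H(z)}\le Ce^{-z^2/(4(\tau+2))}\,\mathsf m(\tau+2).
$$
By (9), $\lim Q_n\le e^{-\tau/32+o(\tau)}$. Letting $\tau\to\infty$ in (11) shows that the lower exponent is at least $(1-o(1))/(32n)$.

*Conclusion.* We have $1/(32n)\sim\rho^4\chi^2/(32v)$. Case I gives (a). Case II gives (b) for training trials observed on $[0,\infty)$.

Shortening these trials to $[0,T]$ cannot reduce the risk. Conversely, use only $T'=\lfloor(1-\eta)T\rfloor$ test epochs, and continue the training trials with independent epochs. These data can be coupled to agree with Case II unless $W_{T'}>T$. By (6), that event has probability at most $e^{-c\eta^2T}$. It does not affect the exponent far enough along the sequence, because $1/n\to0$. Now let $\eta\to0$.

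The expressions in terms of $\mathcal D_L$ follow from Lemma 1(b). ∎

## Appendix C

*Proof of Theorem 2.* Condition on the intensities and training data, so that $g,\gamma$ are fixed. Draw $T$ independent clocks and condition on them as well. For class $i$ they give trial intensities $\lambda_i^{(1)},\dots,\lambda_i^{(T)}$ on $[0,T]$, with average $\bar\lambda_i$.

Let $P_i^j$ and $Q_i^j$ be the Poisson laws with intensities $\lambda_i^{(j)}$ and $r\lambda_i^{(j)}/\bar\lambda_i$. The latter intensities sum over $j$ to $Tr$ for either class. By superposition, the law of $\sum_j\int g\,dN_j$ under $\bigotimes_jQ_i^j$ does not depend on $i$.

If this sum is at least $T\gamma$ with probability at least $\frac12$, then $Q_2^j(\int g\,dN\ge\gamma)\ge1/(2T)$ for some $j$. Otherwise, $Q_1^j(\int g\,dN<\gamma)\ge1/(2T)$ for some $j$.

For any event $E$, Cauchy–Schwarz gives
$$
Q_i^j(E)^2\le P_i^j(E)\exp\int_0^T\lambda_i^{(j)}\Bigl(\frac r{\bar\lambda_i}-1\Bigr)^2\le P_i^j(E)\,e^{C\|\bar\lambda_i-r\|_2^2}.
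$$
Consequently,
$$
\frac1T\sum_{i,j}P_i^j(\text{error})\ge\frac1{4T^3}\exp\Bigl(-C\sum_i\|\bar\lambda_i-r\|_2^2\Bigr). \tag{12}
$$
The expectation of the left side is the sum of the two average error probabilities. Distinct epoch shapes are independent and centered. Hence, for independent clocks $A,A'$, estimate (7) gives
$$
\mathbb E\|\bar\lambda_i-r\|_2^2\le C\varepsilon^2\sum_{k\le T}\Bigl(\frac1T+\mathbf P(A_k=A_k')\Bigr)\le C\varepsilon^2\sqrt{T/q}.
$$
Taking expectations in (12) and applying Jensen's inequality completes the proof. ∎

## Appendix D

We may assume that $T=Bh$. Note that $w\ge K$ and
$$
|\mathcal A|\le e^{C_0J}\Bigl(\sum_ze^{-|z|}\Bigr)^J\le e^{(C_0+1)J}.
$$

A warp omits at most $3C_0J$ bins. At most $2C_0J$ are sent outside $[1,B]$, since $|y_j|\le C_0J$. For the others, consider the nonnegative deficit of $b+y_{\lceil b/w\rceil}$ below its running maximum. At a bin that is not a strict record, the deficit changes by $-1$ minus the jump of $y$. At a record it does not increase. There are thus at most $C_0J$ non-records.

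For an ordered pair of independent clocks, let $W_k$ be as in Case II. If the second trial keeps the $k$th epoch of the first, that epoch has position $W_k$ in the second trial. A warp *covers* $k$ if it sends $\lceil k/h\rceil$ to $\lceil W_k/h\rceil$.

**Lemma 3.** There is an absolute constant $C_0$ with the following property. For every $\eta>0$ there is $H(\eta)$ such that, if $K$ and $J$ are large enough in terms of $\eta$, then with probability at least $1-e^{-J}$ some $H(\eta)$ warps together cover all but $\eta T$ of the indices $k\le T$.

*Proof.* Put $k_j=(j-1)hw$ and
$$
D_j=h^{-1}\max_{k_j\le k\le k_{j+1}}|(W_k-k)-(W_{k_j}-k_j)| .
$$
These variables are independent. Since $qhw\le h^2$, (6) and Doob's maximal inequality bound $\mathbb Ee^{D_j/2}$ by an absolute constant. Thus $\sum_jD_j\le C_1J$ with probability at least $1-e^{-J}$, for an absolute $C_1$. Set $C_0=C_1+2$.

On this event, let $y_j=\lfloor(W_{k_j}-k_j)/h\rfloor$. For integers $|z|\le z_0\le J$, the sequences $(y_j+z)_{j\ge1}$ define warps. For $k_j<k\le k_{j+1}$,
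$$
\bigl|\lceil W_k/h\rceil-\lceil k/h\rceil-y_j\bigr|\le D_j+2 .
$$
The fraction of indices covered by none of these warps is therefore at most
$$
\frac{C_1}{z_0-2}+\frac{3C_0(2z_0+1)}{w}.
$$
Choose first $z_0$ and then $K$ large. ∎

We also use the following consequence of the Hanson–Wright inequality [17]. Suppose that $x$ has independent centered coordinates in $[-1,1]$, and that $M,M'$ have $B$ rows and operator norms at most $C$. Then, for $0<\theta\le1$,
$$
\mathbf P\bigl(|\langle Mx,M'x\rangle-\mathbb E\langle Mx,M'x\rangle|>\theta B\bigr)\le2e^{-c\theta^2B}. \tag{13}
$$

*Proof of Theorem 3.* By (4), $1/(hw)\asymp\Lambda_L^2/(\Lambda_L+q)$ once $K$ is fixed. It suffices to bound the risk by $C\ell^2e^{-J}$ for $J$ larger than a constant. All constants below are independent of $K$, which is chosen last.

Suppose that the true class is $\omega_1$, and give the test trial the index $0$. For $\boldsymbol\alpha\in\mathcal A^\ell$, let $I_{l,b}$ be the set of clock values in bin $\alpha_l(b)$ of training trial $l$. This set is empty outside the domain of $\alpha_l$. Put
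$$
\Omega(\boldsymbol\alpha)=\sum_b\sum_{l\ne l'}|I_{l,b}\cap I_{l',b}| .
$$

*Step 1: the training score measures overlap.* Condition on all clocks. Write $Y_k^l=\zeta_{A_k^l}+\nu_k^l$, where $\zeta_a$ is the conditional mean given the shape $\xi_{1,a}$. The $\zeta_a$ are independent and centered, have variance $\kappa$, and are bounded by $C\sqrt\kappa$. Given the shapes, the $\nu_k^l$ are independent, centered and bounded by one. In particular,
$$
\mathbb EF(\boldsymbol\alpha)=\frac{\kappa\,\Omega(\boldsymbol\alpha)}{h\ell}.
$$

Since warps are injective, $\Pi(\boldsymbol\alpha)=M\zeta+M'\nu$ with $\|M\|\le\sqrt\ell$ and $\|M'\|\le1$. We bound four sources of fluctuation in $\|\Pi\|^2$.

- Inequality (13) applies to $\|M\zeta\|^2$, because $\ell\kappa\le1$.
- It applies to $\|M'\nu\|^2$ conditionally on the shapes.
- The conditional mean of $\|M'\nu\|^2$ is a sum of independent functions of the shapes. If shape $a$ is used $n_a\le\ell$ times, its term lies in $[0,n_a/(h\ell)]$. The squared lengths of these ranges sum to at most $B$, so Hoeffding's inequality applies.
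- Given the shapes, Hoeffding's inequality applies to the cross term on the event $\|M\zeta\|^2\le CB$.

Together these give
$$
\mathbf P(|F-\mathbb EF|>\theta B)\le Ce^{-c\theta^2B},\qquad 0<\theta\le1. \tag{14}
$$
Set $c_1=1/(16H(1/32)^2)$ and $\theta=c_1\ell\kappa/4$. Then $\theta^2B\ge cK\ell J$, which for large $K$ permits a union bound over $\mathcal A^\ell$. With probability at least $1-Ce^{-J}$, every $\boldsymbol\alpha$ satisfies
$$
\Bigl|F(\boldsymbol\alpha)-\frac{\kappa\,\Omega(\boldsymbol\alpha)}{h\ell}\Bigr|\le\frac{c_1}4\ell\kappa B,\qquad\|\Pi(\boldsymbol\alpha)\|^2\le CB. \tag{15}
$$
The second bound uses $\Omega\le\ell^2T$. Both bounds hold for the other class as well.

*Step 2: the selected alignment has large overlap.* Apply Lemma 3 with $\eta=1/32$ to the clock pairs $(0,l)$. For $l\ne l'$, at least $T/8$ test epochs are kept by both training trials, except with probability $e^{-T/32}$. At least $T/16$ of these epochs are covered by both families of warps.

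Choose each $\alpha_l$ independently and uniformly from its family. The expected overlap is at least $c_1\ell(\ell-1)T$, so some $\boldsymbol\alpha$ attains this value. Also, $\sum_b|I_{l,b}|\ge T/2$ for every warp when $K$ is large. By (15), the maximizer $\widehat{\boldsymbol\alpha}$ therefore satisfies
$$
\sum_b\sum_{l,l'}|I_{l,b}\cap I_{l',b}|\ge c_1\ell(\ell-1)T-\frac{c_1}2\ell^2T+\frac{\ell T}2\ge\frac{c_1}2\ell^2T, \tag{16}
$$
except with probability $C\ell^2e^{-J}$.

*Step 3: the test trial can be aligned with the pool.* Let $l_*$ be the index $l$ with the largest contribution to (16). For an epoch $k$ of trial $l_*$ in bin $\widehat\alpha_{l_*}(b)$, define
$$
u_k=\ell^{-1}\#\{l':A_k^{l_*}\in I_{l',b}\}.
$$
Put $u_k=0$ in unused bins. Then $0\le u_k\le1$, and (16) gives $\sum_ku_k\ge c_1T/2$.

These weights are determined by the training trials and their clocks, which are independent of the test clock. By Hoeffding's inequality, the epochs kept by the test trial carry weight at least $c_1T/8$, outside a further event of probability $e^{-cT}\le e^{-J}$.

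Apply Lemma 3 with $\eta=c_1/16$ to all pairs $(l,0)$. One warp $\beta$ then covers kept epochs of total weight at least $c_2T$, where $c_2=c_1/(16H(c_1/16))$.

For any triple $(\boldsymbol\alpha,l,\beta)$, let $I_{0,b}$ be the set of clock values in test bin $\beta(\alpha_l(b))$. Put $\Omega_0=\sum_b\sum_{l'\ge1}|I_{0,b}\cap I_{l',b}|$. We have found $\beta$ with
$$
\Omega_0(\widehat{\boldsymbol\alpha},l_*,\beta)\ge c_2\ell T. \tag{17}
$$

*Step 4: the correct score is large.* Fix the clocks and a triple. Write $S_0^{\beta\circ\alpha_l}=M_0\zeta+M_0'\nu^0$, where both matrices have norm at most one. Then
$$
\mathbb E\langle\Pi(\boldsymbol\alpha),M_0\zeta\rangle=\frac{\kappa\,\Omega_0}{h\sqrt\ell}.
$$
Apply (13) to $\langle M\zeta,M_0\zeta\rangle/\sqrt\kappa$ and to $\|M_0\zeta\|^2/\kappa$. Apply Hoeffding's inequality, given the shapes, to $\langle M'\nu,M_0\zeta\rangle/\sqrt\kappa$. A deviation from the mean larger than $\theta\sqrt\kappa B$ then has probability at most $Ce^{-c\theta^2B}$.

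Take $\theta=\frac12c_2\sqrt{\ell\kappa}$. Since $\ell\kappa\ge\ell^2\kappa^2$, we again have $\theta^2B\ge cK\ell J$. This permits a union bound over all $\ell|\mathcal A|^{\ell+1}$ triples. For the triple in (17) we obtain
$$
\langle\Pi(\widehat{\boldsymbol\alpha}),M_0\zeta\rangle\ge2t,\qquad t=\tfrac14c_2\kappa\sqrt\ell\,B .
$$

Given the shapes, clocks and training data, the coordinates of $\nu^0$ remain independent and centered. No union over training alignments is therefore needed for the test noise. On (15), Hoeffding's inequality shows that
$$
\max_{l,\beta}|\langle\Pi(\widehat{\boldsymbol\alpha}),M_0'\nu^0\rangle|<t
$$
except with probability at most
$$
2\ell|\mathcal A|e^{-ct^2/B}\le2\ell|\mathcal A|e^{-cKJ}\le2\ell e^{-J}. \tag{18}
$$
Thus $\Gamma_1>t$ with probability at least $1-C\ell^2e^{-J}$.

*Step 5: the wrong score is small.* Unconditionally, the test variables $Y_k^0$ are independent, centered and bounded by one. They are independent of the class-2 training data. By (15) for that class and the same bound (18), $\Gamma_2<t$ with probability at least $1-C\ell e^{-J}$.

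The error probability under $\omega_1$ is therefore at most $C\ell^2e^{-J}$. The argument under $\omega_2$ is symmetric. ∎
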